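# The Quadratic Cost of Cooperativity in Run-Time Safety Monitoring of Neural-Network-Enabled Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval monitor for a linear plant with a neural network in the loop combines two auxiliary networks with a cooperative observer. This paper determines, in terms of the plant order $n$, how many observer states are needed before cooperativity stops costing accuracy. For every stabilizing observer gain with damping ratio $\zeta$ and every $0<\epsilon\le1$, we construct a linear time-invariant cooperative observer with $O(n^2\zeta^{-8}/\epsilon)$ states per monitored output. Its gains are within a factor $1+\epsilon$ of the exact peak-to-peak gains of the error dynamics. The plant needs no Metzler structure, and the order does not depend on conditioning or on the spread of time scales. For monotone Lipschitz activations, the monitor converges under the corresponding small-gain condition. The dependence on $n$ is optimal. For a stable, unmeasured plant with real poles, one ReLU neuron and loop gain $2/3$, every linear time-invariant cooperative monitor with bounded estimates has order $\Omega(n^2)$. On suitable cascades of such plants, monitors of this class with order $N=o(n^2)$ overestimate by a factor $\exp(\Omega(\min\{n,n^2/N\}))$.

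## I. Introduction

Neural networks now operate inside feedback loops where a wrong output can have physical consequences. When such a loop cannot be verified in advance, guaranteed bounds on its state can still be computed while it runs. The bounds are useful only if they are narrow, since wide bounds raise alarms on safe trajectories.

Xiang [1] built such a monitor from an interval observer [2] and two auxiliary networks, obtained by separating the positive and negative weights of the embedded network. Later work refined the treatment of the network through optimization [3], quadratic constraints [4] and affine bounds [5]. A second source of conservatism lies in the observer itself, which must be cooperative: its state matrix must be Metzler. Cooperative dynamics cannot express cancellation. The design in [1] can therefore be infeasible even when the plant is stable and the auxiliary networks are exact.

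Coordinate changes [6]–[8] and internally positive representations [9] restore cooperativity, but they do not bound the resulting loss of accuracy. Briat and Khammash [10] optimize the peak-to-peak gain among observers that are cooperative in given coordinates. Redundant coordinates give more freedom [11], [12], although to our knowledge no bound in terms of the plant order is known on how many are needed to remove the loss. Positive realization theory does not supply one. The order of an exact positive realization is not bounded by any function of the system order [13], and the associated decision problem is $\exists\mathbb R$-complete [14]. Differences of small positive systems exist [15], but their two parts may cancel heavily.

We show that the required order is quadratic.

1. At any fixed damping ratio, $O(n^2/\epsilon)$ cooperative states per output reproduce the exact peak-to-peak gains of a given Luenberger observer within a factor $1+\epsilon$ (Theorem 1). The coefficients are found by linear programming (LP).
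2. Joined to the auxiliary networks, this observer converges under the small-gain condition formed with those gains (Theorem 2).
3. Among linear time-invariant cooperative monitors, quadratic order is necessary in the worst case. Order $O(n)$, which covers [1] and all constant coordinate changes, can lose a factor exponential in $n$ (Theorem 3 and Corollary 1).

Several ingredients have earlier sources. The lifting identity is the usual one for polyhedral invariant sets [11], and the sign splitting is that of [1], [9]. Our derivative estimate follows the contour method for exponential sums [16], [17]. The lower bound uses Mason's path expansion [18] and a frequency-domain variant of the theorem of Aldous and Shepp [19] that Erlang distributions are the least variable phase-type distributions. That general rational densities can be quadratically more concentrated was observed numerically in [20].

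Section II formulates the problem. Section III designs the monitor. Section IV studies cascaded systems and proves the lower bound. Section V concludes.

*Notations:* Inequalities and absolute values of matrices are entrywise. We write $X^\pm=\max(\pm X,0)$, $\rho(X)$ for the spectral radius, and $\hat g$ for the Laplace transform of $g$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. A matrix is Metzler if its off-diagonal entries are nonnegative. We use the following facts [21]. A Metzler matrix $M$ is Hurwitz if and only if $-M^{-1}$ exists and is nonnegative, and if and only if $Mz<0$ for some $z>0$. Its principal submatrices are then Hurwitz. In that case, for $X\ge0$, the matrix $M+X$ is Hurwitz if and only if $\rho(-M^{-1}X)<1$.

## II. System Description and Problem Formulation

### A. Neural-Network-Enabled Dynamical Systems

Consider

$$\dot x=Ax+B\Phi(\xi,u),\qquad \xi=Hx,\qquad y=Cx+\nu, \tag{1}$$

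where $x\in\mathbb R^n$. The unknown signals $u$ and $\nu$ are piecewise continuous, with $\underline u\le u\le\overline u$ and $|\nu|\le\overline\nu$. The vector $\xi\in\mathbb R^p$ collects the inputs of the network and the quantities to be monitored. The model of [1], without its additional Lipschitz term, is the case $B=H=I$, $\nu=0$.

The network is given by $\chi_\ell=\phi_\ell(W_\ell\chi_{\ell-1}+b_\ell)$ for $\ell=1,\dots,\bar\ell$, with input $\chi_0=(\xi,u)$ and output $\Phi=\chi_{\bar\ell}$.

**Assumption 1.** The activations act componentwise, are nondecreasing, and are $\alpha$-Lipschitz.

The auxiliary networks $\underline\Phi,\overline\Phi$ of [1] are the last layers of the recursion

$$\begin{aligned}\overline\chi_\ell&=\phi_\ell(W_\ell^+\overline\chi_{\ell-1}-W_\ell^-\underline\chi_{\ell-1}+b_\ell),\\ \underline\chi_\ell&=\phi_\ell(W_\ell^+\underline\chi_{\ell-1}-W_\ell^-\overline\chi_{\ell-1}+b_\ell).\end{aligned}$$

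Put $[S,\ V]=\alpha^{\bar\ell}|W_{\bar\ell}|\cdots|W_1|$, partitioned according to $(\xi,u)$.

**Lemma 1** (cf. [1]). The map $(\overline\chi_0,-\underline\chi_0)\mapsto(\overline\Phi,-\underline\Phi)$ is Lipschitz and nondecreasing. Both networks equal $\Phi$ when $\underline\chi_0=\overline\chi_0$. When $\underline\chi_0\le\overline\chi_0$,

$$0\le\overline\Phi-\underline\Phi\le S(\overline\xi-\underline\xi)+V(\overline u-\underline u). \tag{2}$$

*Proof.* Each layer is Lipschitz and nondecreasing in $(\overline\chi,-\underline\chi)$, and its two arguments differ by $|W_\ell|(\overline\chi_{\ell-1}-\underline\chi_{\ell-1})$. All claims follow by induction on $\ell$. ∎

### B. Problem Statement

Let $w=(\Phi,\nu)$. The following class allows any order, any constant coordinates and any linear use of the measurement.

**Definition 1.** A *cooperative monitor of order $N$* is a system

$$\begin{aligned}\dot z&=Mz+P_1\overline w-P_2\underline w+Ky,\qquad z\in\mathbb R^N,\\ \overline\xi&=Q_1z+K_1y,\qquad\underline\xi=-Q_2z+K_2y,\end{aligned} \tag{3}$$

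with constant matrices, where $M$ is Metzler and Hurwitz and $P_1,P_2,Q_1,Q_2\ge0$. It must be *valid*: if $w$ in (1) is replaced by a free input, then $x(0)=0$ and $z(0)=0$ imply $\underline\xi\le\xi\le\overline\xi$ for all bounded signals $\underline w\le w\le\overline w$. At run time it is driven by $\overline w=(\overline\Phi,\overline\nu)$ and $\underline w=(\underline\Phi,-\overline\nu)$, with the auxiliary networks evaluated at $(\underline\xi,\underline u)$ and $(\overline\xi,\overline u)$.

The stable estimators designed in [1] have this form with $z=(\overline x,-\underline x)$.

To measure accuracy, fix a gain $L$ for which $F=A-LC$ is Hurwitz. Then

$$\dot x=Fx+[B,\ -L]w+Ly. \tag{4}$$

Regard $Ly$ as a known forcing term and let $w$ range between its bounds. From a known initial state, the exact range of $\xi(t)$ has width

$$\int_0^t\big|He^{F(t-\tau)}[B,\ -L]\big|\,(\overline w-\underline w)(\tau)\,d\tau. \tag{5}$$

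No enclosure of (4) is narrower. The corresponding peak-to-peak gains are

$$\Gamma=\int_0^\infty|He^{Ft}B|\,dt,\qquad\Gamma_\nu=\int_0^\infty|He^{Ft}L|\,dt.$$

**Problem 1.** Design a cooperative monitor that attains $\Gamma$ and $\Gamma_\nu$ within a factor $1+\epsilon$.

**Problem 2.** Determine how its order must grow with $n$, and how much accuracy is lost at lower order.

## III. Run-Time Safety Monitoring Design

Let $-\lambda_1,\dots,-\lambda_n$ be the eigenvalues of $F$, and let $\zeta=\min_i\operatorname{Re}\lambda_i/|\lambda_i|\in(0,1]$ be its damping ratio. The states of the monitor will be averages of $He^{Ft}x$ over the cells of a time grid. The grid follows a local frequency $\omega(t)$, defined by

$$\kappa(r)=\sum_{i=1}^n\min\Big(\frac r{|\lambda_i|},\frac{|\lambda_i|}r\Big)^{1/3},\qquad \Lambda\kappa(\omega)=t\omega,\qquad\Lambda=96\zeta^{-2}. \tag{6}$$

On logarithmic axes, $\kappa$ has slope in $[-\frac13,\frac13]$. Hence $\kappa(r)/r$ decreases from $\infty$ to $0$, and $\omega(t)$ is well defined, with slope in $[-\frac32,-\frac34]$. Computing the area under the graph of $\omega$ along the other axis gives

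$$\int_0^\infty\omega(t)\,dt=\Lambda\int_0^\infty\kappa(r)\frac{dr}r=6\Lambda n. \tag{7}$$

**Lemma 2.** There is an absolute constant $c_0$ such that $\theta(t)=c_0\zeta^{-2}t\omega(t)$ has the following property. If $g$ is a real linear combination of the entries of $e^{Ft}$ and $|g|\le1$ on $[0,\infty)$, then

$$t|g'(t)|\le\theta(t)^2,\qquad t^2|g''(t)|\le\theta(t)^2\qquad\text{for all }t>0.$$

*Proof.* We first bound the proper rational function $U(s)=s\hat g(s)$. Since $|\hat g(s)|\le1/\operatorname{Re}s$ in the right half-plane, $|U|\le\sqrt2$ on the sector $|\arg s|\le\pi/4$. The map $\sigma=(-s)^{2/3}$ takes the complementary sector onto the right half-plane, and takes $-\lambda_i$ to $\sigma_i=\lambda_i^{2/3}$. There the function $U\prod_i(\sigma-\sigma_i)/(\sigma+\bar\sigma_i)$ is bounded and holomorphic. The maximum principle gives

$$|U(s)|\le\sqrt2\prod_i\Big(1+\frac{4\operatorname{Re}\sigma\operatorname{Re}\sigma_i}{|\sigma-\sigma_i|^2}\Big)^{1/2}.$$

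Suppose that $|\sigma-\sigma_i|\ge\delta\max(|\sigma|,|\sigma_i|)$ for all $i$. Using $\sqrt{1+a^2}\le e^a$ for $a\ge0$, we obtain

$$|U(s)|\le\sqrt2\exp\big(2\kappa(|s|)/\delta\big). \tag{8}$$

We have $|\arg\lambda_i|\le\pi/2-\zeta$. For $|\arg s|\le(\pi+\zeta)/2$, the arguments of $\sigma$ and $\sigma_i$ therefore differ by at least $\zeta/3$, and (8) holds with $\delta=\zeta/4$.

Fix $t$, and write $\omega=\omega(t)$ and $\vartheta=t\omega$. Let the contour $\mathcal C$ consist of the arc $|s|=\omega$, $|\arg s|\le(\pi+\zeta)/2$, and the two radial rays from its endpoints to infinity. All poles lie to its left. For complex $\tau$ with $|\tau-t|\le r_0:=\zeta t/8$,

$$g(\tau)=\frac1{2\pi i}\int_{\mathcal C}U(s)e^{s\tau}\frac{ds}s. \tag{9}$$

On the rays, with $r=|s|\ge\omega$, we have $\operatorname{Re}(s\tau)\le-\zeta rt/3$ and $\kappa(r)\le rt/\Lambda$. Thus (8) yields

$$|U(s)e^{s\tau}|\le\sqrt2\,e^{-\zeta rt/4}. \tag{10}$$

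*Case 1: $\vartheta\ge1$.* On the arc, $|U(s)e^{s\tau}|\le\sqrt2e^{2\vartheta}$. By (9) and (10), on the disc $|\tau-t|\le r_0$,

$$|g(\tau)|\le\sqrt2e^{2\vartheta}+2/\zeta\le e^{\beta},\qquad\beta:=4\vartheta/\zeta.$$

On the real diameter, $|g|\le1$. Harmonic majorization on each half-disc gives

$$\log|g(t+z)|\le\frac{2\beta}\pi\Big|\arg\frac{r_0+z}{r_0-z}\Big|.$$

The right side is less than $1$ for $|z|\le r_0/(2\beta)$. Cauchy's estimate now gives $t^j|g^{(j)}(t)|\le2e(64\vartheta\zeta^{-2})^j$ for $j=1,2$. Both bounds are at most $\theta(t)^2$ if $c_0$ is large enough.

*Case 2: $\vartheta<1$.* Put $a=(\Lambda/(2\vartheta))^3$. On the annulus $\omega/a\le|s|\le a\omega$ we have $\kappa(|s|)\le a^{1/3}\kappa(\omega)=1/2$. The annulus therefore contains no pole, and (8) holds on it with $\delta=3/4$. This gives $|U|\le6$.

Let $U_0$ be the constant Laurent coefficient of $U$ in the annulus, so that $|U_0|\le6$. Cauchy's bounds on the other coefficients give

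$$|U(s)-U_0|\le\frac{24|s|}{a\omega}\qquad\text{for }\omega\le|s|\le a\omega/2.$$

Using (10) for larger $|s|$, we find on the whole of both rays that

$$|(U(s)-U_0)e^{st}|\le\frac{24r}{a\omega}e^{-\zeta rt/4}.$$

Differentiate (9) $j$ times, for $j=1,2$. Since $\int_{\mathcal C}s^{j-1}e^{st}ds=0$, we may replace $U$ by $U-U_0$. Hence

$$t^j|g^{(j)}(t)|=O\Big(\frac{\vartheta^j}a+\frac{t^j}{a\omega}\int_0^\infty r^je^{-\zeta rt/4}dr\Big)=O\Big(\frac1{a\vartheta\zeta^3}\Big)=O(\vartheta^2).$$

This is again at most $\theta(t)^2$ if $c_0$ is large enough. ∎

Given an integer $N_0$, choose $0=t_0<t_1<\dots<t_{N_0}<t_{N_0+1}=\infty$ so that all $N_0+1$ cells carry the same integral of $\omega$. For $j\le N_0$ put

$$h_j=t_j-t_{j-1},\qquad\Psi_j=\frac1{h_j}\int_{t_{j-1}}^{t_j}e^{Ft}dt,$$

and let $\Psi_{N_0+1}=0$. The next lemma says that these averages obey the equations of a chain of first-order lags, up to a small correction that can be expressed exactly in the same averages.

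**Lemma 3.** There is an absolute constant $c_1$ such that, for $0<\epsilon\le1$ and $N_0\ge c_1n^2\zeta^{-8}/\epsilon$, there are a matrix $R$ and a row vector $v$ satisfying

$$h_j\Psi_jF=\Psi_{j+1}-\Psi_j+\sum_{k=1}^{N_0}R_{jk}\Psi_k\quad(j\le N_0),\qquad I=\sum_{k=1}^{N_0}v_k\Psi_k, \tag{11}$$

$$\sum_{j,k}|R_{jk}|\le\epsilon/5,\qquad\sum_k|v_k|\le1+\epsilon/5. \tag{12}$$

*Proof.* Write $E(t)=e^{Ft}$, and let $\mathcal A$ be the real span of these matrices. Give $\mathcal A$ the norm

$$\|X\|=\max\{\varphi(X):\ \varphi\text{ linear on }\mathcal A,\ |\varphi(E(t))|\le1\text{ for all }t\ge0\}.$$

Then $\|I\|\le1$. Lemma 2 gives $\|E'(t)\|\le\theta^2/t$ and $\|E''(t)\|\le\theta^2/t^2$.

By (7), $J:=\int_0^\infty\theta\,dt/t=O(n\zeta^{-4})$. Each cell carries the amount $\eta=J/(N_0+1)$ of this integral. Choose $c_1$ so that $\delta:=J\eta\le\epsilon/1000$. The slope bounds on $\omega$ show that $\theta/t$ is nonincreasing and $t\theta$ is nondecreasing. The first fact implies $\theta\le J$.

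The variation of $E$ over any cell is thus at most $\delta$. Hence $\|E(t)-\Psi_j\|\le\delta$ on cell $j$, including the last cell because $E(\infty)=0$. For every linear functional $\varphi$ it follows that

$$(1-\delta)\sup_t|\varphi(E(t))|\le\max_k|\varphi(\Psi_k)|.$$

Therefore the $\Psi_k$ span $\mathcal A$, and LP duality gives

$$\min\Big\{\sum_k|a_k|:\ X=\sum_ka_k\Psi_k\Big\}\le\frac{\|X\|}{1-\delta}\qquad\text{for all }X\in\mathcal A. \tag{13}$$

Taking $X=I$ yields $v$.

To obtain $R$, use $h_j\Psi_jF=E(t_j)-E(t_{j-1})$ to write

$$X_j:=h_j\Psi_jF+\Psi_j-\Psi_{j+1}=[\Psi_j-E(t_{j-1})]-[\Psi_{j+1}-E(t_j)].$$

We claim that $\|X_j\|\le192\eta^2$. Let $a=t_{j-1}$ and $b=t_{j+1}$.

Suppose first that $b\ge2a$. For every $t\in(a,b)$, one of the intervals $[t/\sqrt2,t]$ and $[t,\sqrt2t]$ lies in $[a,b]$, and $\theta\ge\theta(t)/\sqrt2$ on it. As $\int_a^b\theta\,dt/t=2\eta$, this forces $\theta(t)\le9\eta$. The variation of $E$ on $(a,b)$, which bounds $\|X_j\|$, is then at most $18\eta^2$.

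Suppose next that $b<2a$. Put $l=b-a$ and $\mu=\theta(a)/a$. On $[a,b]$ we have $(a/b)^2\mu\le\theta(t)/t\le\mu$. Consequently

$$l\mu\le8\eta,\qquad0\le h_{j+1}-h_j\le\big((b/a)^2-1\big)h_j\le3l^2/a.$$

Expand $E$ to first order at $a$. The affine part contributes $\frac12(h_j-h_{j+1})E'(a)$ to $X_j$, and $\|E'(a)\|\le a\mu^2$. The remainders in $\Psi_j$, $\Psi_{j+1}$ and $E(t_j)$ each have norm at most $l^2\mu^2/2$. Hence $\|X_j\|\le3l^2\mu^2\le192\eta^2$, as claimed.

Applying (13) to each $X_j$ gives $\sum_{j,k}|R_{jk}|\le192\delta/(1-\delta)\le\epsilon/5$. ∎

Let $D=\operatorname{diag}(h_j)$, and let $Z$ have ones on the first superdiagonal and zeros elsewhere. Define

$$M_0=D^{-1}(Z-I),\qquad M_1=D^{-1}R,\qquad M_*=M_0+|M_1|.$$

**Theorem 1.** Let $F\in\mathbb R^{n\times n}$ be Hurwitz with damping ratio $\zeta$, let $0<\epsilon\le1$, and take $N_0=\lceil c_1n^2\zeta^{-8}/\epsilon\rceil$. Then $M_*$ is Metzler and Hurwitz. For any row $a$, the matrix $T_a$ with rows $a\Psi_1,\dots,a\Psi_{N_0}$ satisfies

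$$T_aF=(M_0+M_1)T_a,\qquad a=vT_a. \tag{14}$$

For any column $b$, the functions $g(t)=ae^{Ft}b$ and $\tilde g(t)=|v|e^{M_*t}|T_ab|$ satisfy

$$|g(t)|\le\tilde g(t),\qquad\int_0^\infty\tilde g\,dt\le(1+\epsilon)\int_0^\infty|g|\,dt. \tag{15}$$

*Proof.* Equations (14) follow from (11). They give $g(t)=ve^{(M_0+M_1)t}T_ab$. For large $c$ we have $|cI+M_0+M_1|\le cI+M_*$. Hence $|e^{(M_0+M_1)t}|\le e^{M_*t}$, and $|g|\le\tilde g$.

The matrix $(I-Z)^{-1}$ is upper triangular with all entries on and above the diagonal equal to one. By (12), the nonnegative matrix $Y=(I-Z)^{-1}|R|$ has row sums at most $\epsilon/5$. Thus

$$-M_*^{-1}=\sum_{k\ge0}Y^k(I-Z)^{-1}D\ge0,$$

so the Metzler matrix $M_*$ is Hurwitz. Every entry of $(I-Z)^{-1}D|T_ab|$ is at most

$$\sum_jh_j|a\Psi_jb|=\sum_j\Big|\int_{t_{j-1}}^{t_j}g\,dt\Big|\le\int_0^\infty|g|\,dt.$$

It follows that

$$\int_0^\infty\tilde g\,dt=|v|(-M_*^{-1})|T_ab|\le\frac{1+\epsilon/5}{1-\epsilon/5}\int_0^\infty|g|\,dt\le(1+\epsilon)\int_0^\infty|g|\,dt.\qquad∎$$

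We now assemble the monitor. Stack the matrices $T_a$ for the $p$ rows $a$ of $H$ into a matrix $T$. From here on, $M_0,M_1,M_*$ and $v$ denote block-diagonal matrices made of $p$ copies. With $\mathcal B=T[B,\ -L]$, the monitor is

$$\begin{aligned}
\dot{\overline z}&=(M_0+M_1^+)\overline z-M_1^-\underline z+\mathcal B^+\overline w-\mathcal B^-\underline w+TLy,\\
\dot{\underline z}&=(M_0+M_1^+)\underline z-M_1^-\overline z+\mathcal B^+\underline w-\mathcal B^-\overline w+TLy,\\
\overline\xi&=v^+\overline z-v^-\underline z,\qquad\underline\xi=v^+\underline z-v^-\overline z.
\end{aligned} \tag{16}$$

It is initialized so that $\underline z(0)\le Tx(0)\le\overline z(0)$.

**Theorem 2.** Let Assumption 1 hold, let $A-LC$ be Hurwitz with damping ratio $\zeta$, and let $0<\epsilon\le1$. Then (16) is a cooperative monitor of order $2pN_0=O(pn^2\zeta^{-8}/\epsilon)$, and $\underline\xi(t)\le\xi(t)\le\overline\xi(t)$ along every trajectory of (1). If

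$$(1+\epsilon)\rho(\Gamma S)<1, \tag{17}$$

then $\overline\xi(t)-\underline\xi(t)$ is bounded by an exponentially decaying term plus

$$(1+\epsilon)\big(I-(1+\epsilon)\Gamma S\big)^{-1}\big(\Gamma V(\overline u-\underline u)+2\Gamma_\nu\overline\nu\big). \tag{18}$$

*Proof.* In the variables $(\overline z,-\underline z)$, system (16) has the form (3) with a Metzler state matrix. If $z_0>0$ and $M_*z_0<0$, this matrix maps $(z_0,z_0)$ to a negative vector, so it is Hurwitz.

By Lemma 1, the loop formed with the auxiliary networks is Lipschitz and cooperative. Its vector field is nondecreasing in the upper bounds, and in the negated lower bounds, of $u$ and $\nu$. If those bounds are replaced by the actual signals, then (4) and (14) show that $\overline z=\underline z=Tx$ is a solution. The comparison theorem for cooperative systems [22] gives $\underline z\le Tx\le\overline z$, and hence $\underline\xi\le\xi\le\overline\xi$. The same comparison with a free input $w$ proves validity.

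The width $\Delta=\overline z-\underline z$ satisfies

$$\dot\Delta=M_*\Delta+|\mathcal B|(\overline w-\underline w),\qquad\overline\xi-\underline\xi=|v|\Delta. \tag{19}$$

Inserting (2) gives

$$\dot\Delta\le(M_*+|TB|S|v|)\Delta+|TB|V(\overline u-\underline u)+2|TL|\overline\nu.$$

Put $\tilde\Gamma=|v|(-M_*^{-1})|TB|$ and $\tilde\Gamma_\nu=|v|(-M_*^{-1})|TL|$. Theorem 1 gives $\tilde\Gamma\le(1+\epsilon)\Gamma$ and $\tilde\Gamma_\nu\le(1+\epsilon)\Gamma_\nu$. By (17), $\rho(\tilde\Gamma S)<1$, so $M_*+|TB|S|v|$ is Hurwitz. The output of the linear comparison system therefore converges exponentially to

$$(I-\tilde\Gamma S)^{-1}\big(\tilde\Gamma V(\overline u-\underline u)+2\tilde\Gamma_\nu\overline\nu\big).$$

The Neumann series shows that this is at most (18). ∎

**Remark 1.** The accuracy is not confined to steady state. By (15), $\int|\tilde g-|g||\le\epsilon\int|g|$. For a known initial state and any time-varying bounds on $w$, (19) shows that the reported width exceeds the exact width (5) by at most $\epsilon[\Gamma,\ \Gamma_\nu]\sup_t(\overline w-\underline w)$ at all times. In terms of realization theory, $g$ is the difference of the positive impulse responses $(\tilde g\pm g)/2$, each of order at most $2N_0$, whose total mass is at most $(1+\epsilon)\int|g|$.

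**Remark 2.** The exponent of $\zeta$ has not been optimized, but some dependence on $\zeta$ is necessary. The eigenvalues of a Hurwitz Metzler matrix of order $N\ge2$ have damping ratio at least $\sin(\pi/N)$ [23]. In the absence of measurements, a valid monitor must contain the poles of the plant's transfer function, as (23) below shows.

**Algorithm 1: Run-Time Safety Monitor Design**

1. Form $\underline\Phi$, $\overline\Phi$ and $S$. Given $L$ with $F$ Hurwitz and $\rho(\Gamma S)<1$, choose $\epsilon\in(0,1]$ satisfying (17). Set $N_0=n$.
2. Compute the grid from (6), and the matrices $\Psi_j$.
3. Minimize the $\ell_1$ norms of $v$ and of each row of $R$ subject to (11). These are $N_0+1$ LP problems.
4. If an LP is infeasible or (12) fails, double $N_0$ and return to Step 2.
5. Assemble (16).

Lemma 3 guarantees termination with $N_0=O(n^2\zeta^{-8}/\epsilon)$. The LP problems do not involve the network.

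**Example 1.** Let $k$ be odd, let $m=2k-1$, and let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. Define

$$g(t)=\frac{e^{-t}}{\mathcal N}\Big(\frac{\mathsf T_k(2e^{-t}-1)}{2e^{-t}-1}\Big)^2=\sum_{j=1}^mb_je^{-jt},\qquad\mathcal N=\frac12\int_{-1}^1\frac{\mathsf T_k(r)^2}{r^2}dr. \tag{20}$$

Then $g\ge0$ and $\int g=1$. It is the impulse response of $A=-\operatorname{diag}(1,\dots,m)$, $B=(b_1,\dots,b_m)^\top$, $H=(1,\dots,1)$.

The identity $|\mathsf T_k(r)|=|\sin(k\arcsin r)|$ gives $|\mathsf T_k(r)|\le\min(1,k|r|)$. For $|r|\le1/k$ it also gives $|\mathsf T_k(r)|\ge2k|r|/\pi$. Hence $0.4k\le\mathcal N\le2k$, and $b_m=4^{m-1}/\mathcal N\ge4^{m-1}/(m+1)$.

Take $C=0$ and $\Phi=\operatorname{ReLU}(u+\gamma\xi)$ with $\gamma\ge0$. The design of [1] in these coordinates requires $A+\gamma|B|H$ to be Hurwitz, which forces $\gamma<m(m+1)4^{1-m}$. Theorem 2 gives a convergent monitor for every $\gamma<1$.

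## IV. Application to Cascaded Systems

The response (20) is a narrow pulse. For $k\ge51$, its mass where $|2e^{-t}-1|>25/k$ is at most $k/(25\mathcal N)\le0.1$. Therefore

$$\int_{\mathcal I}g\,dt\ge0.9,\qquad\mathcal I=\{t:\ |t-\ln2|\le(73/k)\ln2\}. \tag{21}$$

Consider $d$ copies of this plant, with outputs $\xi_1,\dots,\xi_d$, coupled by one ReLU layer:

$$w_1=\operatorname{ReLU}(u+\gamma\xi_d),\qquad w_{i+1}=\operatorname{ReLU}(\xi_i),\qquad0\le u\le1. \tag{22}$$

Here $w_i$ drives copy $i$, the initial state is zero, and $C=0$, $\overline\nu=0$. The system has order $dm$, with $\zeta=1$, $\Gamma=I$ and $\rho(\Gamma S)=\gamma^{1/d}$. Its auxiliary networks return the exact range of each neuron. For $0\le\gamma<1$, all outputs remain in $[0,1/(1-\gamma)]$.

We will show that a cooperative system needs long paths of states to reproduce the pulse, and that different copies cannot profit from sharing those states.

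**Lemma 4.** Let $f$ be a probability density on $[0,\infty)$ with $\hat f(i\omega)=\prod_{j=1}^l1/\psi_j(\omega)$. Suppose that each $\psi_j$ is continuous, $\psi_j(0)=1$, and $\operatorname{Re}\psi_j\ge1$. If $\tau>0$ and $\delta\sqrt l\le1/20$, then $f$ has mass at most $0.55$ on $\{|t-\tau|\le\delta\tau\}$.

*Proof.* Suppose that the mass exceeds $0.55$. For $0\le\omega\le\omega_1:=5\sqrt l/\tau$,

$$\operatorname{Re}\big(e^{i\omega\tau}\hat f(i\omega)\big)\ge0.55\cos(1/4)-0.45>0.08.$$

Let $\beta_j=\arg\psi_j\in(-\pi/2,\pi/2)$. By continuity from $\omega=0$, we have $|\omega\tau-\sum_j\beta_j|<\pi/2$ on this interval. At $\omega_1$ this gives $\sum_j\beta_j\ge3\sqrt l$, and hence $\sum_j\beta_j^2\ge9$. Since $\operatorname{Re}\psi_j\ge1$,

$$|\hat f(i\omega_1)|\le\prod_j\cos\beta_j\le\exp\Big(-\frac12\sum_j\beta_j^2\Big)\le e^{-4.5}<0.08,$$

a contradiction. ∎

Call a nonempty sequence $\pi=(j_1,\dots,j_l)$ of distinct state indices a *path*, and write $|\pi|=l$.

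**Lemma 5.** Let $M$ be Metzler and Hurwitz, let $\mathcal R=-M^{-1}$, and let $a\ge0$ be a row and $b\ge0$ a column. Then

$$ae^{Mt}b=\sum_\pi\mu_\pi f_\pi(t),$$

where $\mu_\pi\ge0$ and each $f_\pi$ is a density as in Lemma 4 with $l=|\pi|$. For every index $j$,

$$\sum_{\pi\ni j}\mu_\pi\le\frac{(a\mathcal R)_j(\mathcal Rb)_j}{\mathcal R_{jj}}\le a\mathcal Rb.$$

*Proof.* Let $\mathcal R(s)=(sI-M)^{-1}$. Write $\mathcal R^{(j)}(s)$ for the resolvent with state $j$ deleted, padded by zeros. For $j'\ne j$, block inversion gives

$$\mathcal R_{jj'}(s)=\mathcal R_{jj}(s)\sum_{j''\ne j}M_{jj''}\mathcal R^{(j)}_{j''j'}(s).$$

Iterating this identity yields

$$a\mathcal R(s)b=\sum_\pi a_{j_1}M_{j_1j_2}\cdots M_{j_{l-1}j_l}b_{j_l}\prod_{q=1}^lr_{\pi,q}(s).$$

Here $r_{\pi,q}$ is the $(j_q,j_q)$ entry of the resolvent with $j_1,\dots,j_{q-1}$ deleted. The coefficients in front of the products are nonnegative.

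Each factor $r=r_{\pi,q}$ is the Laplace transform of a nonnegative integrable function, and $r(0)>0$. By the Schur complement formula, $1/r(s)=s-M_{j_qj_q}-\hat\varphi(s)$ for a nonnegative integrable function $\varphi$. Thus $\operatorname{Re}(1/r(i\omega))\ge1/r(0)$. Dividing each factor by its value at zero gives the required $f_\pi$, and $\mu_\pi$ is the term of $\pi$ evaluated at $s=0$.

At $s=0$, block inversion also gives

$$0\le\mathcal R^{(j)}=\mathcal R-\frac{\mathcal Re_je_j^\top\mathcal R}{\mathcal R_{jj}}\le\mathcal R,$$

where $e_j$ is the $j$th unit vector. This proves the second inequality of the lemma. Applied to principal submatrices, it shows that deleting $j$ cannot increase $r_{\pi,q}(0)$ for a path avoiding $j$. Hence $\sum_{\pi\not\ni j}\mu_\pi\ge a\mathcal R^{(j)}b$. Subtracting this from $\sum_\pi\mu_\pi=a\mathcal Rb$ proves the first inequality. ∎

**Theorem 3.** There is an absolute constant $c_2>0$ with the following property. Let $k\ge51$ be odd, $m=2k-1$ and $d\ge1$. Consider any cooperative monitor of order $N\le c_2dm^2$ for the cascade (22), started at zero.

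1. If $\gamma=0$, then $\lim_{t\to\infty}\overline\xi_d(t)\ge(3/2)^d$, although $\xi_d\le1$.
2. If $\gamma=(2/3)^d$, then $\overline\xi_d(t)\to\infty$, although $\xi_d\le3$.

*Proof.* Apply validity with $\underline w=\overline w=w$, and then with $-w$ in place of $w$. By linearity, $\overline\xi=\xi$ for these inputs. Therefore

$$Q_1e^{Mt}(P_1-P_2)=g(t)I,\qquad\text{and so}\qquad Q_1e^{Mt}P_1\ge g(t)I. \tag{23}$$

Whenever $z\ge0$, we have $\underline\xi\le0$ and hence $\underline w=0$. The run-time trajectory is thus the solution of the positive linear system

$$\dot z=Mz+P_1\overline w,\qquad\overline\xi=Q_1z,\qquad\overline w_1=1+\gamma\overline\xi_d,\qquad\overline w_{i+1}=\overline\xi_i.$$

Since $\dot z(0)\ge0$, this solution is nondecreasing. Let $\xi^*$ and $w^*$ be the limits of $\overline\xi$ and $\overline w$. By (23), $\xi_i^*\ge w_i^*\ge1$.

If $\xi_d^*=\infty$, both conclusions hold. Otherwise all these limits are finite and $\xi^*=Q_1\mathcal RP_1w^*$. We will prove that

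$$\xi_d^*\ge(3/2)^dw_1^*. \tag{24}$$

Let $a_i$ be row $i$ of $Q_1$ and $b_i$ column $i$ of $P_1$. Let $\mu_{i,\pi}$ be the weights that Lemma 5 assigns to $a_ie^{Mt}b_i$. Put $\varrho_i=w_i^*/\xi_i^*$. Then $\varrho_i\sum_\pi\mu_{i,\pi}=\varrho_i\,a_i\mathcal Rb_i\le1$.

Set $l_0=(k/1460)^2$. By Lemma 4, a path with $|\pi|\le l_0$ puts mass at most $0.55$ on $\mathcal I$. Any other path puts mass at most $1\le|\pi|/l_0$ there. From (21) and (23),

$$0.9\varrho_i\le0.55+\frac{\varrho_i}{l_0}\sum_\pi|\pi|\mu_{i,\pi}. \tag{25}$$

Next we bound the total use of a state $j$. Let $z^*=\mathcal RP_1w^*$, and suppose that $z_j^*>0$. The second inequality of Lemma 5, with $b=P_1w^*$, gives $(a_i\mathcal R)_j/\mathcal R_{jj}\le\xi_i^*/z_j^*$. The first inequality, with $b=b_i$, then gives

$$\sum_i\varrho_i\sum_{\pi\ni j}\mu_{i,\pi}\le\sum_i\frac{w_i^*(\mathcal Rb_i)_j}{z_j^*}=1.$$

If $z_j^*=0$, then every $(\mathcal Rb_i)_j$ vanishes, and the left side is zero. Summing over $j$ gives

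$$\sum_i\varrho_i\sum_\pi|\pi|\mu_{i,\pi}\le N.$$

Take $c_2=1/(80\cdot1460^2)$, so that $N\le dl_0/20$. Summing (25) over $i$ now yields $\sum_i\varrho_i\le2d/3$. By the inequality of arithmetic and geometric means,

$$w_1^*/\xi_d^*=\prod_i\varrho_i\le(2/3)^d.$$

This is (24). For $\gamma=0$ we have $w_1^*=1$, which proves the first claim. For $\gamma=(2/3)^d$, (24) reads $\xi_d^*\ge(3/2)^d+\xi_d^*$, which is impossible for a finite limit. ∎

**Corollary 1.**

1. For the single-neuron system (22) with $d=1$, $\gamma=2/3$ and order $n=m\ge101$, the least order of a cooperative monitor with bounded estimates is $\Theta(n^2)$.
2. There is an absolute constant $c_3>0$ such that, for all large $n$ and $1\le N\le c_3n^2$, some cascade (22) with $\gamma=0$ and at most $n$ states has the following properties. Its output $\xi_d$ stays in $[0,1]$. A cooperative monitor of order $O(n^2)$ encloses $\xi_d$ with asymptotic width at most $e$. Every cooperative monitor of order at most $N$ has
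$$\lim_{t\to\infty}\overline\xi_d(t)\ge\exp\big(\Omega(\min\{n,n^2/N\})\big).$$

*Proof.* The first claim combines Theorem 3 with Theorem 2 for $L=0$ and $\epsilon=1/4$.

For the second, take the least $m\in\{101,105,109,\dots\}$ with $m\ge2N/(c_2n)$, and put $d=\lfloor n/m\rfloor$. For small $c_3$ and large $n$ we have $m\le n$, so $d\ge n/(2m)$. Hence $N\le c_2dm^2$ and $d=\Omega(\min\{n,n^2/N\})$. Theorem 3 gives the lower bound.

For the upper bound, build (16) separately for each copy with $\epsilon=1/d$. The total order is $O(d^2m^2)=O(n^2)$. By (2), (15) and (19), each copy multiplies the asymptotic width by at most $1+1/d$. The final width is therefore at most $(1+1/d)^d\le e$. ∎

**Remark 3.** The lower bounds concern the class in Definition 1. They allow arbitrary cycles and complex eigenvalues in $M$. They do not cover time-varying coordinates, monitors that propagate a center and a radius separately, or monitors that bypass the auxiliary networks.

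## V. Conclusions

For a linear plant with a neural network in the loop, cooperativity can be obtained with an arbitrarily small loss relative to a given Luenberger observer. At fixed accuracy and damping ratio, the order required for one monitored output is $\Theta(n^2)$ in the worst case. Time-invariant cooperative monitors of linear order can be exponentially conservative even when the auxiliary networks are exact.

The observer gain was taken as given, and the conservatism of the auxiliary networks remains in the matrix $S$. The absolute constants in the proofs are far from sharp. The optimal dependence of the order on $\epsilon$, on $\zeta$ and on the number of outputs remains open.

## References

[1] W. Xiang, "Run-time safety monitoring of neural-network-enabled dynamical systems," arXiv:2101.08297, 2021.

[2] J.-L. Gouzé, A. Rapaport, and M. Z. Hadj-Sadok, "Interval observers for uncertain biological systems," *Ecological Modelling*, vol. 133, 2000.

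[3] J. Lan et al., "Runtime monitoring and fault detection for neural network-controlled systems," arXiv:2403.16132, 2024.

[4] T. Wang et al., "Observer-based safety monitoring of nonlinear dynamical systems with neural networks via quadratic constraint approach," arXiv:2411.10262, 2024.

[5] S. Jafarpour, A. Harapanahalli, and S. Coogan, "Efficient interaction-aware interval analysis of neural network feedback loops," arXiv:2307.14938, 2023.

[6] F. Mazenc and O. Bernard, "Interval observers for linear time-invariant systems with disturbances," *Automatica*, vol. 47, 2011.

[7] T. Raïssi, D. Efimov, and A. Zolghadri, "Interval state estimation for a class of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[8] T. N. Dinh and G. Q. B. Tran, "Systematic interval observer design for linear systems," *Automatica*, vol. 180, 112477, 2025.

[9] F. Cacace, A. Germani, and C. Manes, "A new approach to design interval observers for linear systems," *IEEE Trans. Autom. Control*, vol. 60, 2015.

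[10] C. Briat and M. Khammash, "Interval peak-to-peak observers for continuous- and discrete-time systems with persistent inputs and delays," *Automatica*, vol. 74, 2016.

[11] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, 1999.

[12] A. Harapanahalli and S. Coogan, "Certified robust invariant polytope training in neural controlled ODEs," arXiv preprint, 2024.

[13] L. Benvenuti and L. Farina, "A tutorial on the positive realization problem," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[14] Z. Liu, "The complexity of minimal positive realization," arXiv:2610.27962, 2026.

[15] L. Benvenuti, L. Farina, and B. D. O. Anderson, "Filtering through combination of positive filters," *IEEE Trans. Circuits Syst. I*, vol. 46, 1999.

[16] D. J. Newman, "Derivative bounds for Müntz polynomials," *J. Approx. Theory*, vol. 18, 1976.

[17] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

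[18] S. J. Mason, "Feedback theory: Further properties of signal flow graphs," *Proc. IRE*, vol. 44, 1956.

[19] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, 1987.

[20] G. Horváth, I. Horváth, and M. Telek, "High order concentrated matrix-exponential distributions," *Stochastic Models*, vol. 36, 2020.

[21] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[22] D. Angeli and E. D. Sontag, "Monotone control systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[23] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, 1946.
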